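\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem*{Condition}{Condition}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ep}{\varepsilon}
\allowdisplaybreaks

\title{Critical sample sizes for the two-sample test\\ based on maximum variance discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many observations the test based on the maximum variance discrepancy (MVD) needs to tell apart two clearly different populations. For an arbitrary kernel and $n$ observations per sample, we prove a finite-sample expansion of the permuted statistic. It shows that, above an explicit noise level, the outcome of the permutation test is decided by the sign of a quadratic polynomial in $n$. Between the roots the $p$-value tends to one. As a consequence, no Gaussian bandwidth detects a fixed shift of all coordinates of $N(0,I_d)$ with $n\le 0.77d$ as $d\to\infty$, although $n=4$ suffices for the maximum mean discrepancy at level $0.05$. Against a change of scale, the limiting power can go from one to zero and back to one as $n$ increases. A correction of order $1/n$ removes the negative term of the polynomial and keeps the known limit laws of the statistic.
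\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent random samples from $P$ and $Q$, and consider testing $H_0:P=Q$. Given a positive definite kernel $k$, the Maximum Mean Discrepancy (MMD) $\Delta$ is the distance between the means of $k(\cdot,X)$ and $k(\cdot,Y)$ \cite{Gretton}. Makigusa \cite{Makigusa} proposed the distance $T$ between their covariance operators, called the Maximum Variance Discrepancy (MVD). That paper gives limit laws for the plug-in estimator $\widehat T^2_{n,m}$ and reports higher power than the MMD in simulations of dimension at most $20$. The same estimator, calibrated by permutation, is the degree-two test of Bonnier, Oberhauser and Szab\'o \cite{BOS}. A version for several samples is given in \cite{BN}.

For fixed $P$, $Q$ and $k$ with $T>0$, the test is consistent. In \cite{Makigusa}, however, it is also applied to data with thousands of coordinates and a few dozen observations, and consistency does not say at what sample size the test starts to work. In this paper we determine that sample size. Let $\gamma_P$ and $\gamma_Q$ be the traces of the two covariance operators. For $n=m$, we show that the permutation test is governed by the sign of
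\begin{equation}\label{Psi}
\Psi=n^2T^2-\frac n2(\gamma_P+\gamma_Q)\Delta^2+\frac12(\gamma_P-\gamma_Q)^2 .
\end{equation}
The MMD enters with a negative sign. When $\Psi$ is negative and dominates the noise, the original samples look more alike than almost every reshuffled pair, so the power tends to zero rather than to the significance level. For the Gaussian populations of \cite{Makigusa} we compute the roots of $\Psi$. Depending on the bandwidth and the alternative, the larger root can be of order $d$, of order $d^2$, or larger than every power of $d$. The last case occurs for the bandwidths used in the simulations of \cite{Makigusa}.

The closest earlier work is that of Zhu and Shao \cite{ZhuShao}, who analyse MMD and energy permutation tests in high dimension by grouping permutations according to their overlap with the original labels. We borrow this device. For their statistics the signal is a nonnegative multiple of a population discrepancy, and their theory for growing samples requires, roughly, $nm=o(d)$. Power functions of studentized MMD tests are derived in \cite{GaoShao,YanZhang}. None of these results covers the MVD, which is not a distance between linear functions of $P$ and $Q$.

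Two ideas behind the phenomenon are well known: a permutation distribution reflects the mixture of the populations \cite{ChungRomano}, and centered high-dimensional observations are nearly orthogonal \cite{HMN}. It is also known that graph-based tests can fail against scale alternatives in high dimension \cite{BMG,ChenFriedman}. For covariance matrices, Li and Chen \cite{LiChen} remove the bias of the plug-in distance by $U$-statistics, while Zhou \cite{Zhou} remarks that such corrections are not needed under permutation. The last two terms of (\ref{Psi}) show that the bias does matter when each group is centered at its own mean. We have not found the criterion (\ref{Psi}), or the thresholds derived from it, in the literature.

Section \ref{setting} fixes the notation. Section \ref{equal} gives the finite-sample expansion and its consequences. Section \ref{unequal} treats unequal sample sizes and the critical values proposed in \cite{Makigusa}. Gaussian populations are studied in Section \ref{gauss}, and the corrected statistic in Section \ref{modification}. Section \ref{conclusion} concludes, and the proofs are collected in Section \ref{proofs}.

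\section{The MVD permutation test}\label{setting}

Let $k$ be a measurable kernel with separable reproducing kernel Hilbert space $H(k)$. Norms and inner products without a subscript are those of $H(k)$ or of its tensor powers. For a real random variable, $\norm{\cdot}_r$ is the $L^r$ norm. Throughout we impose the moment condition of \cite{Makigusa}.

\begin{Condition}
$\E_{X\sim P}[k(X,X)^2]<\infty$ and $\E_{Y\sim Q}[k(Y,Y)^2]<\infty$.
\end{Condition}

Put $\mu_k(P)=\E[k(\cdot,X)]$ and $\Sigma_k(P)=\E[(k(\cdot,X)-\mu_k(P))^{\otimes2}]$, and define
\[
\Delta=\norm{\mu_k(P)-\mu_k(Q)},\quad T=\norm{\Sigma_k(P)-\Sigma_k(Q)},\quad
\gamma_P=\tr\Sigma_k(P),\quad \gamma=\gamma_P+\gamma_Q .
\]
The statistics $\widehat\Delta^2_{n,m}$ and $\widehat T^2_{n,m}$ are obtained by substituting the empirical distributions into $\Delta^2$ and $T^2$.

We need one parameter for the fluctuation of the Gram matrix. Let $\xi,\xi'$ be independent copies of $k(\cdot,X)-\mu_k(P)$, and put
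\[
q_P=\max\Big\{\norm{\ip{\xi}{\xi'}}_4,\ \big\|\norm{\xi}^2-\gamma_P\big\|_2\Big\},\qquad q=\max\{q_P,q_Q\}.
\]
It is finite under the Condition. Since $\norm{\ip{\xi}{\xi'}}_2=\norm{\Sigma_k(P)}$, the ratio $\gamma^2/q^2$ plays the role of an effective dimension.

Let $N=n+m$ and $(Z_1,\dots,Z_N)=(X_1,\dots,X_n,Y_1,\dots,Y_m)$. The permutation $p$-value $\widehat p$ is the fraction of the $\binom Nn$ splits of the pooled sample for which the statistic is at least $\widehat T^2_{n,m}$. The \emph{MVD test} rejects if $\widehat p\le\alpha$, where $0<\alpha<1$ is fixed. The \emph{MMD test} and its $p$-value $\widehat p_{\rm MMD}$ are defined in the same way.

Except in Section \ref{unequal}, we take $n=m$. A split is then a vector $\ep\in\{-1,1\}^N$ with $\sum_i\ep_i=0$, and its statistics are written $\widehat T^2(\ep)$ and $\widehat\Delta^2(\ep)$. The original split is $e=(1,\dots,1,-1,\dots,-1)$, and
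\[
u=u(\ep)=\frac1N\sum_{i=1}^N\ep_ie_i
\]
is the overlap of $\ep$ with $e$. The splits $\pm e$ give the same statistic, so every $p$-value is at least $p_n=2/\binom{2n}{n}$. In statements about power we assume $p_n<\alpha$. For $\alpha=0.05$ this means $n\ge4$.

Let $K=(k(Z_i,Z_j))_{i,j\le N}$, let $P_N=I_N-N^{-1}\underline1\,\underline1^T$, and put $\widetilde K=P_NKP_N$. One matrix gives the statistics of all splits.

\begin{Prop}\label{gram}
For $n=m$ and every split $\ep$, we have $n^2\widehat T^2(\ep)=\ep^T(\widetilde K\odot\widetilde K)\ep$, where $\odot$ is the Hadamard product.
\end{Prop}

\section{Power of the test}

\subsection{Equal sample sizes}\label{equal}

Besides $\Psi$ in (\ref{Psi}), define the total signal $S$ and the noise level $R$ by
\[
S=n^2T^2+\frac n2\gamma\Delta^2+\frac12(\gamma_P-\gamma_Q)^2,\qquad R=nq^2+nq\Delta^2+\gamma q .
\]
The letter $C$ denotes an absolute constant. In particular, it does not depend on $n$, $k$, $P$, $Q$ or the sample space.

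\begin{Thm}\label{expansion}
There is a random variable $B$, the same for all splits, such that for every split $\ep$,
\[
\E\left|n^2\widehat T^2(\ep)-B-u(\ep)^2\,\Psi\right|\le C\big(R+\sqrt{RS}\big).
\]
\end{Thm}

Since $u(\ep)^2$ is largest at $\ep=\pm e$, the original split maximizes the main term when $\Psi>0$ and minimizes it when $\Psi<0$. This carries over to the $p$-value.

\begin{Thm}\label{pvalue}
We have
\[
\E[\widehat p-p_n]\le C\,\frac{R+\sqrt{RS}}{\Psi}\quad\text{if }\Psi>0,
\qquad
\E[1-\widehat p\,]\le C\,\frac{R+\sqrt{RS}}{|\Psi|}\quad\text{if }\Psi<0 .
\]
For comparison, $\E[\widehat p_{\rm MMD}-p_n]\le C\sqrt{q/(n\Delta^2)}$ whenever $\Delta>0$.
\end{Thm}

From now on we consider sequences of problems in which $n$, $k$, $P$ and $Q$ may all vary. The sample size is allowed to stay bounded. When $\gamma\Delta^2>0$, define the two \emph{critical sample sizes} and the index $L$ by
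\[
n_-=\frac{(\gamma_P-\gamma_Q)^2}{\gamma\Delta^2},\qquad n_+=\frac{\gamma\Delta^2}{2T^2}\in(0,\infty],\qquad L=\frac{n_-}{n}+\frac{n}{n_+}.
\]
Then $\Psi/S=(L-1)/(L+1)$, and $S\ge n\gamma\Delta^2/2$ gives
\begin{equation}\label{RS}
\frac RS\le2\left(\frac q\gamma+\frac q\gamma\cdot\frac q{\Delta^2}+\frac q{n\Delta^2}\right).
\end{equation}
Theorem \ref{pvalue} and Markov's inequality now yield the following.

\begin{Cor}\label{main}
Suppose that $\gamma\Delta^2>0$ and $R/S\to0$.
\begin{itemize}
\item[(i)] If $\limsup L<1$, then $\widehat p\to1$ in probability, and the power of the MVD test tends to $0$.
\item[(ii)] If $\liminf L>1$, then the power of the MVD test tends to $1$.
\end{itemize}
If $q=o(\min\{\gamma,\Delta^2\})$, then for every sequence of sample sizes $R/S\to0$ and the power of the MMD test tends to $1$.
\end{Cor}

\begin{Rem}
Since $T^2\le\norm{\Sigma_k(P)}^2+\norm{\Sigma_k(Q)}^2\le2q^2$, we always have $n_+\ge\gamma\Delta^2/(4q^2)$. Suppose that $q=o(\min\{\gamma,\Delta^2\})$ and $\gamma_P=\gamma_Q$. The latter holds whenever $k$ is translation invariant and $Q$ is a translate of $P$. Then $n_-=0$ and $n_+\to\infty$. Thus the MMD test succeeds with a bounded number of observations, while the MVD test has vanishing power on a range of sample sizes that grows without bound. No assumption on the form of $P$ is involved.
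\end{Rem}

\begin{Rem}
The ratio $T^2/\Delta^2$, which is examined in Section 2 of \cite{Makigusa}, can be given any value by rescaling $k$. The numbers $n_\pm$ do not change under rescaling, so $n_+$ is a scale-free form of that comparison.
\end{Rem}

\subsection{Unequal sample sizes and spectral critical values}\label{unequal}

The loss of power is not special to $n=m$, nor to permutation. Two other critical values for $N\widehat T^2_{n,m}$ are proposed in \cite{Makigusa}. Both use only the first sample. Let $H$ be the Gram matrix of the $n$ tensors $(k(\cdot,X_i)-\mu_k(\widehat P))^{\otimes2}-\Sigma_k(\widehat P)$, let $\widehat\lambda_j$ be the eigenvalues of $H/n$, and let $\rho=\lim n/N$.

The first critical value, $t_\alpha(H)$, is the upper $\alpha$-quantile of $\{\rho(1-\rho)\}^{-1}\sum_j\widehat\lambda_j\zeta_j^2$, where the $\zeta_j$ are independent standard normal variables. The second, $t_\alpha(W_n')$, is the quantile of an affine image $W_n'$ of this sum with the same mean. The variance of $W'_n$ is $1+\tau$ times a rescaled sample variance of replicates of the statistic, each computed from two disjoint subsamples of $X_1,\dots,X_n$. As in \cite{Makigusa}, we keep $\tau$ fixed and take the subsample sizes asymptotically proportional to $n$. The rescaling factor is then bounded.

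\begin{Thm}\label{general}
Suppose that $k(x,x)\le1$ for all $x$, and that
\[
N\to\infty,\quad \frac nN\to\rho\in(0,1),\quad q\to0,\quad
(\gamma_P,\gamma_Q,\Delta)\to(\bar\gamma_P,\bar\gamma_Q,\bar\Delta),\quad NT^2\to\nu\in[0,\infty).
\]
\begin{itemize}
\item[(i)] Let $\chi^2_{1,\alpha}$ be the upper $\alpha$-quantile of $\chi_1^2$, and put
\[
\nu_\alpha=2\bar\Delta^2\{(1-\rho)\bar\gamma_P+\rho\bar\gamma_Q\}
+\frac{2\rho-1}{\rho(1-\rho)}(\bar\gamma_P^2-\bar\gamma_Q^2)+(1-2\rho)^2\bar\Delta^4\chi^2_{1,\alpha}.
\]
The power of the MVD permutation test tends to $0$ if $\nu<\nu_\alpha$ and to $1$ if $\nu>\nu_\alpha$.
\item[(ii)] With either $t_\alpha(H)$ or $t_\alpha(W'_n)$ as the critical value, the power tends to $0$ if $(1-\rho)\nu<\bar\gamma_P^2-\bar\gamma_Q^2$, and to $1$ if $(1-\rho)\nu>\bar\gamma_P^2-\bar\gamma_Q^2$.
\end{itemize}
\end{Thm}

For $\rho=1/2$, the threshold in (i) corresponds to $n=n_+$. If $\bar\gamma_P=\bar\gamma_Q$, an unbalanced design can only raise the threshold for $N$. By (ii), the spectral critical values have a range of vanishing power whenever the first population is the more dispersed one in $H(k)$.

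\section{Gaussian populations}\label{gauss}

In this section $d\to\infty$, and
\[
k(x,y)=\exp(-\sigma|x-y|^2),\qquad P=N(0,I_d),\qquad Q=N(\theta,sI_d),\qquad a=\sigma d .
\]
Here $s>0$ is fixed, while $\sigma>0$, $\theta\in\mathbb R^d$ and $n=m$ are deterministic and may depend on $d$. Between two sequences, $\sim$ means that their ratio tends to $1$.

\subsection{Difference in location}

\begin{Thm}\label{location}
Suppose that $s=1$, $\sigma^2d\to0$, $|\theta|\to\infty$ and $n|\theta|^2/\sqrt d\to\infty$. Then $R/S\to0$, $n_-=0$ and
\[
n_+\sim\frac{e^{2\sigma d}-1}{4\sigma^2d\,(1+e^{-\sigma|\theta|^2})}.
\]
The power of the MVD test tends to $0$ if $\limsup n/n_+<1$ and to $1$ if $\liminf n/n_+>1$. The power of the MMD test tends to $1$ in both cases.
\end{Thm}

For $\theta=t\underline1$ with fixed $t\ne0$, the two bandwidths of the simulations in \cite{Makigusa} give
\[
n_+\sim\tfrac14d^{1/2}\exp(2d^{1/4})\quad(\sigma=d^{-3/4}),\qquad
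n_+\sim\tfrac14d^{3/4}\exp(2d^{1/8})\quad(\sigma=d^{-7/8}).
\]
With the same kernels, the MMD test at level $0.05$ needs only $n=4$. A better bandwidth lowers $n_+$, but not below a multiple of $d$. The next theorem puts no restriction on $\sigma$.

\begin{Thm}\label{best}
Let $s=1$, $\theta=t\underline1$ with fixed $t\neq0$, and $\alpha<1/2$. Put
\[
c(t)=\min_{x>0}\frac{e^x-1}{x^2(1+e^{-t^2x/2})}.
\]
Then $\sup_{\sigma>0}\Pr(\widehat p\le\alpha)$ tends to $0$ if $\limsup n/d<c(t)$, and to $1$ if $\liminf n/d>c(t)$.
\end{Thm}

Since $\min_{x>0}(e^x-1)/x^2=1.544\ldots$, we have $0.772<c(t)<1.545$, however large the shift is.

\subsection{Difference in scale}

A test based on variances might be expected to do better against a change of scale. In this case both critical sample sizes are positive.

\begin{Thm}\label{scale}
Suppose that $\theta=0$, $s\ne1$, $\sigma^2d\to0$ and $\sigma^2d^3\to\infty$. Then $q=o(\min\{\gamma,\Delta^2\})$, so Corollary \ref{main} applies to every sequence of sample sizes. Moreover,
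\[
n_-\sim\frac{(e^{-a}+e^{-as})^2}{2-e^{-2a}-e^{-2as}},
\]
and the following statements hold.
\begin{itemize}
\item[(i)] If $a\to0$, then $n_-\sim2/\{(1+s)a\}$ and $n_+\sim(1+s)ad/4$. The power of the MVD test tends to
\[
\begin{cases}
1&\text{if }\limsup n/n_-<1,\\
0&\text{if }\liminf n/n_->1\text{ and }\limsup n/n_+<1,\\
1&\text{if }\liminf n/n_+>1.
\end{cases}
\]
\item[(ii)] If $a$ is fixed, put $b=(2-e^{-2a}-e^{-2as})(e^{-a}-e^{-as})^2$. Then
\[
n_+\sim\frac{b\,d}{8a^2(e^{-2a}-se^{-2as})^2}\quad\text{if }se^{-2as}\ne e^{-2a},
\qquad
n_+\sim\frac{b\,e^{4a}\,d^2}{56a^4(1-s)^2}\quad\text{otherwise}.
\]
\item[(iii)] If $a\to\infty$, then $n_+\sim e^{2as_0}/(4s_0^2\sigma^2d)$, where $s_0=\min\{1,s\}$.
\end{itemize}
\end{Thm}

For example, take $Q=N(0,3I_d)$, $\sigma=d^{-5/4}$ and $\alpha=0.05$. The limiting power is one from $n=4$ up to $d^{1/4}/2$, zero from there up to $d^{3/4}$, and one again afterwards. The populations and the kernel are the same in the three ranges. Only the amount of data changes.

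For each $a\neq1/2$, the equation $se^{-2as}=e^{-2a}$ has exactly one solution $s\ne1$. For $\sigma=1/d$ it is $s=0.203\ldots$. Thus the MVD test needs order $d^2$ observations to notice that every variance has been divided by about five. By Theorem \ref{general} (ii), the same order is needed with the critical values of \cite{Makigusa}.

\section{Modification of the test statistic}\label{modification}

The negative term of $\Psi$ can be estimated and added back. Define
\[
\widetilde T^2(\ep)=\widehat T^2(\ep)+\frac{\widehat\gamma}{n}\widehat\Delta^2(\ep)
=\frac1{n^2}\,\ep^T\Big(\widetilde K\odot\widetilde K+\frac{\widehat\gamma}{n}\widetilde K\Big)\ep,
\qquad \widehat\gamma=\frac{2\tr\widetilde K}{N-1}.
\]
Let $\widetilde p$ be the permutation $p$-value of this statistic. The resulting test has level at most $\alpha$ for every $n$. It has no additional tuning parameter and is unchanged when $k$ is rescaled.

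\begin{Thm}\label{corrected}
If $S>0$, then $\E[\widetilde p-p_n]\le C\sqrt{R/S}$. In particular, the power of the modified test tends to $1$ under the hypotheses of Theorem \ref{location} or Theorem \ref{scale}, wherever $n$ lies relative to $n_\pm$.
\end{Thm}

\begin{Rem}
For fixed $k$, $P$ and $Q$, the difference $N\{\widetilde T^2(e)-\widehat T^2(e)\}=2\widehat\gamma\widehat\Delta^2(e)$ is $O_p(1)$. It is $O_p(1/n)$ under $H_0$ and under the local alternatives $(1-N^{-1/2})P+N^{-1/2}Q$. Hence $\widetilde T^2$ and $\widehat T^2$ have the same limit laws in the three settings of \cite{Makigusa}.
\end{Rem}

\section{Conclusion}\label{conclusion}

Above the noise level $R$, the MVD permutation test responds to the polynomial $\Psi$, in which the MVD is only one of three terms. In Section \ref{equal} this gave two critical sample sizes, determined by the MVD, the MMD and the traces of the covariance operators. Section \ref{unequal} showed that ranges of vanishing power also occur for unbalanced designs and for spectral critical values. In Section \ref{gauss} we found that these ranges include simple location and scale problems in high dimension. The statistic of Section \ref{modification} detects every alternative with $R/S\to0$. Our results do not describe the boundary case $L\to1$, alternatives with $S=O(R)$, or bandwidths chosen from the data.

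\section{Proofs}\label{proofs}

We write $x\lesssim y$ for $x\le Cy$, and $O_r(b)$ for a random variable whose $L^r$ norm is $\lesssim b$. For Gaussian populations, the constants may depend on the fixed parameters. Put
\[
\xi_i=k(\cdot,Z_i)-\E[k(\cdot,Z_i)],\quad \Sigma_i=\E[\xi_i^{\otimes2}],\quad \gamma_i=\tr\Sigma_i,\quad \eta_i=\xi_i^{\otimes2}-\Sigma_i,
\]
\[
\delta=\mu_k(P)-\mu_k(Q),\quad x_{ij}=\ip{\xi_i}{\xi_j},\quad y_i=\ip{\xi_i}{\delta},\quad z_i=x_{ii}-\gamma_i .
\]

\begin{lemm}\label{moments}
Let $f\in H(k)$ and $A\in H(k)^{\otimes2}$ be deterministic, and let $c_i$, $c_{ij}$ be deterministic numbers in $[-1,1]$.
\begin{itemize}
\item[(i)] $\norm{\Sigma_i}\le q$, $\ \norm{\ip{\xi_i^{\otimes2}}{A}}_2\le q\norm A$, $\ \norm{\ip{\xi_i}{f}}_4\le\sqrt q\norm f$, and $\norm{x_{ij}}_4\le q$ for $i\ne j$.
\item[(ii)] We have
\begin{gather*}
\sum_ic_iy_i=O_2(\sqrt{Nq}\,\Delta),\qquad \sum_ic_iz_i=O_2(\sqrt Nq),\qquad \sum_{j:j\ne i}c_jx_{ij}=O_2(\sqrt Nq),\\
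\sum_{i\ne j}c_{ij}x_{ij}=O_2(Nq),\qquad \sum_{i\ne j}c_{ij}\ip{\eta_i}{\eta_j}=O_2(Nq^2),\qquad
\sum_{i\ne j}c_{ij}\ip{\eta_i\delta}{\xi_j}=O_2(Nq^{3/2}\Delta).
\end{gather*}
\item[(iii)] If $n=m$ and $\ep$ is a split, then
\begin{align*}
\sum_{i\ne j}\ep_ic_jy_ix_{ij}&=O_2\big(nq^{3/2}\Delta+n^{3/2}q^{1/2}\Delta T\big),\\
\sum_{i\ne j}\ep_i\ep_jx_{ij}^2&=n^2u^2T^2+O_2\big(nq^2+n^{3/2}qT\big).
\end{align*}
\end{itemize}
\end{lemm}

The first part of the next lemma rewrites the Gaussian integrals behind Propositions 1 and 2 of \cite{Makigusa} in a form that displays their cancellations.

\begin{lemm}\label{gaussian}
Let $k$ be the Gaussian kernel of Section \ref{gauss}.
\begin{itemize}
\item[(i)] For $F_i=N(\theta_i,s_iI_d)$, $i=1,2$, put $c=1+2\sigma(s_1+s_2)$, $\lambda_i=2\sigma s_i/c$, $\beta=2\sigma|\theta_1-\theta_2|^2/c$ and $\varphi_\beta(\lambda)=(1-\lambda^2)^{-d/2}e^{-\beta/(1+\lambda)}$. Then
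\begin{align*}
\ip{\mu_k(F_1)}{\mu_k(F_2)}&=c^{-d/2}e^{-\beta/2},\\
\ip{\Sigma_k(F_1)}{\Sigma_k(F_2)}&=c^{-d}\int_0^{\lambda_1}\!\!\int_0^{\lambda_2}\varphi_\beta''(x+y)\,dy\,dx .
\end{align*}
\item[(ii)] Let $P$ and $Q$ be as in Section \ref{gauss}, let $\sigma^2d\to0$, and put $\kappa=e^{-2a\min\{1,s\}}$. Then
\[
\gamma\sim2-e^{-2a}-e^{-2as},\qquad q\lesssim\sigma\sqrt d\,\kappa,\qquad q/\gamma\lesssim d^{-1/2}.
\]
\end{itemize}
\end{lemm}

\subsection{Proof of Proposition \ref{gram}}

Take any $\mu\in H(k)$, and put $\psi_i=k(\cdot,Z_i)-\mu$, $F=\sum_i\psi_i$ and $G=\sum_i\ep_i\psi_i$. The two group means of the $\psi_i$ are $(F\pm G)/(2n)$. Hence $n$ times the difference of the two empirical covariance operators is
\[
\sum_i\ep_i\psi_i^{\otimes2}-\frac{F\otimes G+G\otimes F}{2n}.
\]
Taking the squared norm gives
\begin{equation}\label{identity}
n^2\widehat T^2(\ep)=\underbrace{\sum_{i,j}\ep_i\ep_j\ip{\psi_i}{\psi_j}^2}_{I_1}
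-\underbrace{\frac2n\sum_i\ep_i\ip{\psi_i}{F}\ip{\psi_i}{G}}_{I_2}
+\underbrace{\frac{\norm F^2\norm G^2+\ip FG^2}{2n^2}}_{I_3}.
\end{equation}
If $\mu$ is the pooled sample mean, then $F=0$ and $\ip{\psi_i}{\psi_j}=\widetilde K_{ij}$. \qed

\subsection{Proof of Theorem \ref{expansion}}

Put $\omega=R+\sqrt{RS}$. The quantities $nq^2$, $nq\Delta^2$, $nq^{3/2}\Delta$ and $\gamma q$ are at most $R$. Moreover,
\[
n^{3/2}qT=\sqrt{nq^2\cdot n^2T^2},\quad
n^{3/2}q^{1/2}\Delta T=\sqrt{nq\Delta^2\cdot n^2T^2},\quad
\gamma\sqrt{nq}\,\Delta=\sqrt{\gamma q\cdot n\gamma\Delta^2}
\]
are at most $\sqrt{2RS}$. So all seven quantities are $\lesssim\omega$.

We use (\ref{identity}) with $\mu=\{\mu_k(P)+\mu_k(Q)\}/2$. Since $\sum_{i\le n}\ep_i=-\sum_{i>n}\ep_i=nu$, we have
\[
\psi_i=\xi_i+\tfrac12e_i\delta,\qquad F=\sum_i\xi_i,\qquad G=nu\delta+\sum_i\ep_i\xi_i .
\]

\emph{The term $I_1$.} Put $h_{ij}=\Delta^2/4+(e_iy_i+e_jy_j)/2$. Then $\ip{\psi_i}{\psi_j}=e_ie_jh_{ij}+x_{ij}$, and
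\[
I_1=\sum_i\big(\norm{\psi_i}^4-h_{ii}^2\big)+\sum_{i,j}\ep_i\ep_jh_{ij}^2
+2\sum_{i\ne j}\ep_i\ep_je_ie_jh_{ij}x_{ij}+\sum_{i\ne j}\ep_i\ep_jx_{ij}^2 .
\]
The first sum, which we call $B_1$, does not depend on $\ep$. Because $\sum_i\ep_i=0$, the second equals $\frac12(\sum_i\ep_ie_iy_i)^2=O_1(nq\Delta^2)$. The third term equals
\[
\frac{\Delta^2}{2}\sum_{i\ne j}\ep_i\ep_je_ie_jx_{ij}+2\sum_{i\ne j}\ep_i(\ep_je_j)y_ix_{ij},
\]
which is $O_2(\omega)$ by Lemma \ref{moments} (ii) and (iii). The last sum is given by Lemma \ref{moments} (iii). Therefore
\begin{equation}\label{I1}
I_1=B_1+n^2u^2T^2+O_1(\omega).
\end{equation}

\emph{The term $I_2$.} We have $\ip{\psi_i}{F}=\gamma_i+f_i$ and $\ip{\psi_i}{G}=\ep_i\gamma_i+nu(e_i\Delta^2/2+y_i)+g_i$, where
\[
f_i=z_i+\sum_{j:j\ne i}x_{ij}+\frac{e_i}2\sum_jy_j,\qquad
g_i=\ep_iz_i+\sum_{j:j\ne i}\ep_jx_{ij}+\frac{e_i}2\sum_j\ep_jy_j .
\]
Multiplying out and using $\sum_i\ep_ie_i\gamma_i=nu\gamma$, we get
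\[
I_2=\frac2n\sum_i\gamma_i^2+nu^2\gamma\Delta^2+2(J_1+\dots+J_5).
\]
The five remainders, with the bounds supplied by Lemma \ref{moments}, are
\begin{align*}
J_1&=u\sum_i\ep_i\gamma_iy_i=O_2(\gamma\sqrt{nq}\,\Delta),\\
J_2&=\frac1n\sum_i\gamma_i(f_i+\ep_ig_i)=O_2(\gamma q+\gamma\sqrt{nq}\,\Delta),\\
J_3&=\frac{u\Delta^2}2\sum_i\ep_ie_if_i=\frac{u\Delta^2}2\Big(\sum_i\ep_ie_iz_i+\sum_{i\ne j}\ep_ie_ix_{ij}\Big)=O_2(nq\Delta^2),\\
J_4&=u\sum_i\ep_iy_if_i=u\Big(\sum_i\ep_iy_iz_i+\sum_{i\ne j}\ep_iy_ix_{ij}+\frac12\sum_i\ep_ie_iy_i\sum_jy_j\Big)\\
&=O_1\big(nq^{3/2}\Delta+n^{3/2}q^{1/2}\Delta T+nq\Delta^2\big),\\
J_5&=\frac1n\sum_i\ep_if_ig_i=O_1(nq^2+nq\Delta^2).
\end{align*}
In $J_3$ the terms containing $y_j$ cancel because $\sum_i\ep_i=0$. In $J_4$ and $J_5$ we used the Cauchy--Schwarz inequality, together with $\norm{f_i}_2^2+\norm{g_i}_2^2\lesssim nq^2+nq\Delta^2$. Hence
\begin{equation}\label{I2}
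I_2=2(\gamma_P^2+\gamma_Q^2)+nu^2\gamma\Delta^2+O_1(\omega).
\end{equation}

\emph{The term $I_3$.} Put $r=q+\sqrt{nq}\,\Delta$. By Lemma \ref{moments} (ii),
\begin{equation}\label{FG}
\frac{\norm F^2}{n}=\gamma+O_2(q),\quad
\frac{\norm G^2}{n}=\gamma+nu^2\Delta^2+O_2(r),\quad
\frac{\ip FG}{n}=u(\gamma_P-\gamma_Q)+O_2(r).
\end{equation}
It follows that
\begin{equation}\label{I3}
I_3=\frac{\gamma^2}2+\frac{u^2}2\big\{n\gamma\Delta^2+(\gamma_P-\gamma_Q)^2\big\}+O_1(\gamma r+nq\Delta^2+r^2),
\end{equation}
and this remainder is $O_1(\omega)$. Substituting (\ref{I1}), (\ref{I2}) and (\ref{I3}) into (\ref{identity}) proves the theorem, with $B=B_1-2(\gamma_P^2+\gamma_Q^2)+\gamma^2/2$. \qed

\subsection{Proof of Lemma \ref{moments}}

(i) Let $M_i=\E[\xi_i^{\otimes4}]$, and let $\xi_i'$ be an independent copy of $\xi_i$. Then $\norm{\Sigma_i}^2=\E\ip{\xi_i}{\xi_i'}^2\le q^2$ and $\norm{M_i}^2=\E\ip{\xi_i}{\xi_i'}^4\le q^4$. Therefore $\E x_{ij}^4=\ip{M_i}{M_j}\le q^4$ for $i\ne j$, and
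\[
\E\ip{\xi_i^{\otimes2}}{A}^2=\ip{M_i}{A\otimes A}\le q^2\norm A^2 .
\]
Taking $A=f^{\otimes2}$ gives the remaining bound.

(ii) The first three sums have orthogonal terms. In each of the last three, the $(i,j)$ term has conditional mean zero given $\xi_i$, and also given $\xi_j$. Terms belonging to different unordered pairs are therefore orthogonal. Finally, $\ip{\eta_i}{\eta_j}$ and $\ip{\eta_i\delta}{\xi_j}$ arise from $x_{ij}^2$ and $y_ix_{ij}$ by centering in both variables. This operation is an orthogonal projection, so their $L^2$ norms are at most $q^2$ and $q^{3/2}\Delta$.

(iii) Put $A_j=\sum_{i:i\ne j}\ep_i\Sigma_i=nu\{\Sigma_k(P)-\Sigma_k(Q)\}-\ep_j\Sigma_j$, so that $\norm{A_j}\le nT+q$. We have
\begin{align*}
\sum_{i\ne j}\ep_ic_jy_ix_{ij}&=\sum_jc_j\ip{A_j\delta}{\xi_j}+\sum_{i\ne j}\ep_ic_j\ip{\eta_i\delta}{\xi_j},\\
\sum_{i\ne j}\ep_i\ep_jx_{ij}^2&=n^2u^2T^2-\sum_i\norm{\Sigma_i}^2+2\sum_j\ep_j\ip{A_j}{\eta_j}+\sum_{i\ne j}\ep_i\ep_j\ip{\eta_i}{\eta_j}.
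\end{align*}
The sums containing $A_j$ have independent centered terms. By (i), they are $O_2(\sqrt{nq}\,\Delta(nT+q))$ and $O_2(\sqrt n\,q(nT+q))$, respectively. The double sums are covered by (ii). \qed

\subsection{Proof of Theorem \ref{pvalue}}

For $\ep\ne\pm e$, Theorem \ref{expansion} gives
\[
n^2\{\widehat T^2(e)-\widehat T^2(\ep)\}=(1-u^2)\Psi+O_1(\omega).
\]
By Markov's inequality, the probability that the left side is zero or has the sign opposite to $\Psi$ is $\lesssim\omega/\{(1-u^2)|\Psi|\}$. Since $|u|\le1-2/n$, we have $1-u^2\ge2/n$, and so
\[
\frac1{1-u^2}=1+\frac{u^2}{1-u^2}\le1+\frac{nu^2}2 .
\]
The average of $\ep_i\ep_j$ over all splits is $-1/(N-1)$ for $i\ne j$. Hence the average of $u^2$ is $1/(2n-1)$, and that of $1+nu^2/2$ is at most $3/2$. Summing over $\ep\ne\pm e$ and dividing by $\binom{2n}n$ proves the first two bounds.

By (\ref{FG}), $n\widehat\Delta^2(\ep)=\norm G^2/n=\gamma+nu^2\Delta^2+O_2(r)$. The same argument gives
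\[
\E[\widehat p_{\rm MMD}-p_n]\lesssim\frac{r}{n\Delta^2}=\frac q{n\Delta^2}+\sqrt{\frac q{n\Delta^2}} .
\]
The first term on the right can be dropped, because the left side is at most $1$. \qed

\subsection{Proof of Theorem \ref{general}}

Here $\norm{\xi_i}$, $\gamma_i$, $\Delta$ and $q$ are bounded by absolute constants. Fix a split into groups of sizes $n$ and $m$. Let $\pi$ and $\pi'$ be the fractions of these groups that come from the first sample. For $i$ in the first group put $w_i=1/n$ and $b_i=\mathbf 1_{\{i\le n\}}-\pi$. For $i$ in the second put $w_i=-1/m$ and $b_i=\mathbf 1_{\{i\le n\}}-\pi'$.

Since $k(\cdot,Z_i)-\mu_k(Q)=\xi_i+\mathbf 1_{\{i\le n\}}\delta$, the difference of the empirical covariance operators is
\[
D+U+(v\otimes\delta+\delta\otimes v)-\bar\xi^{\otimes2}+(\bar\xi')^{\otimes2}.
\]
Here $\bar\xi$ and $\bar\xi'$ are the group means of the $\xi_i$, and
\[
D=(\pi-\pi')\big\{\Sigma_k(P)-\Sigma_k(Q)+(1-\pi-\pi')\delta^{\otimes2}\big\},\quad
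U=\sum_iw_i\eta_i,\quad v=\sum_iw_ib_i\xi_i .
\]
The norms of $\bar\xi^{\otimes2}$ and $(\bar\xi')^{\otimes2}$ are $O_1(1/N)$. By Lemma \ref{moments} (i),
\[
\norm{\eta_i}^2=x_{ii}^2-2\ip{\xi_i^{\otimes2}}{\Sigma_i}+\norm{\Sigma_i}^2=\gamma_i^2+O_1(q),\qquad
\ip{\eta_i\delta}{\xi_i}=y_ix_{ii}-\ip{\Sigma_i\delta}{\xi_i}=O_1(\sqrt q).
\]
Together with Lemma \ref{moments} (ii), this gives
\begin{gather*}
\norm U^2=\sum_iw_i^2\gamma_i^2+O_1(q/N),\qquad \norm v^2=\sum_iw_i^2b_i^2\gamma_i+O_1(q/N),\qquad \ip v\delta^2=O_1(q/N),\\
\ip{U}{v\otimes\delta}=O_1(\sqrt q/N),\qquad \ip{D}{U+v\otimes\delta+\delta\otimes v}=O_1\big(\norm D\sqrt{q/N}\big).
\end{gather*}
The constants may depend on $\rho$, but not on the split. Consequently, for any split that is independent of the data and has $N\norm D^2=O_p(1)$, the statistic multiplied by $N$ equals
\begin{equation}\label{unb}
N\norm D^2+N\sum_iw_i^2\big(\gamma_i^2+2\Delta^2b_i^2\gamma_i\big)+o_p(1).
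\end{equation}
For the original split, $\pi=1$, $\pi'=0$ and $b_i=0$. Thus
\begin{equation}\label{obs}
N\widehat T^2_{n,m}\xrightarrow{P}\nu+\frac{\bar\gamma_P^2}{\rho}+\frac{\bar\gamma_Q^2}{1-\rho}.
\end{equation}

(i) For a uniformly random split, $\pi$ and $\pi'$ tend to $\rho$ in probability. The variance of $\pi-\pi'$ is $1/(N-1)$, and $\sqrt N(\pi-\pi')$ is asymptotically standard normal by the hypergeometric central limit theorem. Since $T\to0$, (\ref{unb}) becomes
\[
(1-2\rho)^2\bar\Delta^4N(\pi-\pi')^2+\frac{\bar\gamma_P^2}{1-\rho}+\frac{\bar\gamma_Q^2}{\rho}
+2\bar\Delta^2\{(1-\rho)\bar\gamma_P+\rho\bar\gamma_Q\}+o_p(1).
\]
Apart from the $o_p(1)$ term, this depends only on the split. Subtract (\ref{obs}). Given the data, the law of $N$ times the permuted statistic minus $N\widehat T^2_{n,m}$ then converges weakly, in probability, to that of
\[
(1-2\rho)^2\bar\Delta^4(\zeta^2-\chi^2_{1,\alpha})+\nu_\alpha-\nu,
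\]
where $\zeta$ is standard normal. If $\nu<\nu_\alpha$, this variable is positive with probability greater than $\alpha$. If $\nu>\nu_\alpha$, it is nonnegative with probability less than $\alpha$. This proves (i).

(ii) The tensors defining $H$ are bounded, and they differ from $\eta_1,\dots,\eta_n$ by $O_p(n^{-1/2})$ in norm, uniformly in the index. Hence
\[
\sum_j\widehat\lambda_j=\frac1n\sum_{i\le n}\norm{\eta_i}^2+o_p(1)\xrightarrow{P}\bar\gamma_P^2,\qquad
\sum_j\widehat\lambda_j^2=\frac1{n^2}\sum_{i,j\le n}\ip{\eta_i}{\eta_j}^2+o_p(1)\xrightarrow{P}0 .
\]
By Chebyshev's inequality, $t_\alpha(H)$ tends in probability to $\bar\gamma_P^2/\{\rho(1-\rho)\}$.

Each replicate used for $W_n'$ is distributed as the normalized statistic of two independent samples from $P$. By (\ref{obs}) with $Q=P$, it converges in probability to a constant. The convergence also holds in $L^2$, because for bounded kernels every moment of $\sqrt n\,\|\Sigma_k(\widehat P)-\Sigma_k(P)\|$ is bounded. So the sample variance of the replicates tends to $0$ in $L^1$, and $t_\alpha(W_n')$ has the same limit as $t_\alpha(H)$. Subtracting this limit from the one in (\ref{obs}) leaves $\nu-(\bar\gamma_P^2-\bar\gamma_Q^2)/(1-\rho)$, which proves (ii). \qed

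\subsection{Proof of Lemma \ref{gaussian}}

(i) If $W$ has distribution $N(\theta,vI_d)$ and $b>0$, then
\[
\E e^{-b|W|^2}=(1+2bv)^{-d/2}\exp\{-b|\theta|^2/(1+2bv)\}.
\]
Let $k_{12}=k(W_1,W_2)$, where $W_1,W_2$ are independent with distributions $F_1,F_2$. Note that $c(1-\lambda_1)=1+2\sigma s_2$, $c(1-\lambda_2)=1+2\sigma s_1$ and $c(1-\lambda_1-\lambda_2)=1$. The formula above gives
\[
\E k_{12}=c^{-d/2}e^{-\beta/2},\quad \E k_{12}^2=c^{-d}\varphi_\beta(\lambda_1+\lambda_2),\quad
\E\big[\E[k_{12}\mid W_i]^2\big]=c^{-d}\varphi_\beta(\lambda_i).
\]
The inner product of the covariance operators is the second moment of $k_{12}$ after centering in both variables. It therefore equals
\[
c^{-d}\{\varphi_\beta(\lambda_1+\lambda_2)-\varphi_\beta(\lambda_1)-\varphi_\beta(\lambda_2)+\varphi_\beta(0)\},
\]
which is the stated integral.

(ii) By (i), $\gamma_Q=1-(1+4\sigma s)^{-d/2}=1-e^{-2as(1+O(\sigma))}\sim1-e^{-2as}$. For independent $Y,Y'$ from $Q$, write $k(Y,Y')=e^{-2as}e^{-w}$, where $w=2\sigma s(\chi^2_d-d)$. We have
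\[
\norm w_8\lesssim\sigma\sqrt d,\qquad \E e^{-8w}=e^{16as}(1+32\sigma s)^{-d/2}\le e^{256s^2\sigma^2d}.
\]
Since $|e^{-w}-1|\le|w|(1+e^{-w})$, H\"older's inequality gives $\|k(Y,Y')-e^{-2as}\|_4\lesssim\sigma\sqrt d\,e^{-2as}$. Now $\ip{\xi}{\xi'}$ is $k(Y,Y')$ centered in both variables, and $\norm\xi^2-\gamma_Q$ is $-2\E[k(Y,Y')\mid Y]$ centered. Hence $q_Q\lesssim\sigma\sqrt d\,e^{-2as}$. The same computations with $s=1$ apply to $P$. Finally,
\[
\frac q\gamma\lesssim\frac1{\sqrt d}\cdot\frac{a\kappa}{1-\kappa}\lesssim\frac1{\sqrt d}.
\]
\qed

\subsection{Proof of Theorem \ref{location}}

We first record estimates that hold whenever $\sigma^2d\to0$. Uniformly in $0\le\lambda\le\lambda_1+\lambda_2=O(\sigma)$,
\begin{equation}\label{phi}
\varphi_0(\lambda)\to1,\quad \varphi_0'(\lambda)=O(\sigma d),\quad \varphi_0''(\lambda)\sim d,
\qquad\text{and}\qquad c^{-d/2}=e^{-a(s_1+s_2)}\{1+O(\sigma^2d)\}.
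\end{equation}

Now take $s_1=s_2=1$, so that $\beta\sim2\sigma|\theta|^2$. Put $h(\lambda)=1-e^{-\beta/(1+\lambda)}$. Lemma \ref{gaussian} (i) gives
\[
\Delta^2=2c^{-d/2}(1-e^{-\beta/2}),\qquad
T^2=2c^{-d}\int_0^{\lambda_1}\!\!\int_0^{\lambda_2}(\varphi_0h)''(x+y)\,dy\,dx .
\]
For $0\le\lambda\le1$ and all $\beta>0$, we have $h(0)/(1+\lambda)\le h(\lambda)\le h(0)$ and
\[
|h'(\lambda)|+|h''(\lambda)|\lesssim(\beta+\beta^2)e^{-\beta/2}\lesssim h(0).
\]
By (\ref{phi}), $(\varphi_0h)''\sim d\,h(0)$ uniformly on the range of integration. Therefore
\[
\Delta^2\sim2e^{-2a}(1-e^{-\sigma|\theta|^2}),\qquad T^2\sim8\sigma^2d\,e^{-4a}(1-e^{-2\sigma|\theta|^2}).
\]
Since $\gamma_P=\gamma_Q\sim1-e^{-2a}$, the statements on $n_\pm$ follow.

By Lemma \ref{gaussian} (ii), $q/\gamma\lesssim d^{-1/2}$ and $q/\Delta^2\lesssim\sigma\sqrt d+\sqrt d/|\theta|^2$. The three terms in (\ref{RS}) are thus bounded by constant multiples of
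\[
\frac1{\sqrt d},\qquad \sigma+\frac1{|\theta|^2},\qquad \sigma\sqrt d+\frac{\sqrt d}{n|\theta|^2},
\]
and all tend to $0$. Corollary \ref{main} gives the power of the MVD test, and Theorem \ref{pvalue} gives that of the MMD test. \qed

\subsection{Proof of Theorem \ref{best}}

With $x=2\sigma d$, Theorem \ref{location} reads
\[
n_+\sim\frac{d\,(e^x-1)}{x^2(1+e^{-t^2x/2})}.
\]
Choosing the minimizing $x$ proves the second assertion.

For the first, it suffices to show that the power tends to $0$ along every sequence $\sigma=\sigma_d$. After passing to a subsequence, either $\sigma^2d\to0$ or $\sigma^2d$ is bounded away from $0$. In the first case $\limsup n/n_+<1$, and Theorem \ref{location} applies.

In the second case $\sigma d$ is at least a positive multiple of $\sqrt d$, while $N=O(d)$. By chi-square concentration and a union bound, the following event has probability tending to $1$: all squared distances within the samples lie in $[d,(2+t^2/3)d]$, and all squared distances between the samples exceed $(2+2t^2/3)d$. We work on this event.

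Write $K=I_N+A$ and $M=\sum_{i,j}A_{ij}$. The matrix $A$ has zero diagonal and nonnegative entries. As $n\ge2$, we have $e^{-\sigma(2+t^2/3)d}\le M\le N^2e^{-\sigma d}$. The entries of $A$ between the samples therefore sum to at most $N^2e^{-\sigma t^2d/3}M$. Hence
\[
nM\to0,\qquad e^TAe=(1-o(1))M .
\]
Put $\widetilde A=P_NAP_N$, so that $\widetilde K=P_N+\widetilde A$. Proposition \ref{gram} gives
\[
n^2\widehat T^2(\ep)=N-2+2\tr\widetilde A-\frac1n\ep^TA\ep+\ep^T(\widetilde A\odot\widetilde A)\ep .
\]
The last term has modulus at most $\sum_{i,j}\widetilde A_{ij}^2\le\sum_{i,j}A_{ij}^2\le M^2$. So $\widehat T^2(\ep)<\widehat T^2(e)$ implies
\[
\ep^TA\ep+M>e^TAe-2nM^2+M=(2-o(1))M .
\]
The left side is nonnegative for every split, and its average over all splits is $M-M/(N-1)\le M$. By Markov's inequality, at most a fraction $1/2+o(1)$ of the splits satisfy $\widehat T^2(\ep)<\widehat T^2(e)$. Thus $\widehat p\ge1/2-o(1)>\alpha$ for large $d$. \qed

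\subsection{Proof of Theorem \ref{scale}}

Lemma \ref{gaussian} (i) with $\beta=0$, together with (\ref{phi}), gives
\begin{align*}
\Delta^2&=(e^{-a}-e^{-as})^2+O(\kappa\sigma^2d),\\
\gamma_P-\gamma_Q&=e^{-2as}-e^{-2a}+O(\kappa\sigma^2d),\\
T^2&=4\sigma^2d\,\{(e^{-2a}-se^{-2as})^2+o(\kappa^2)\}.
\end{align*}
The main terms in the first two lines have exact orders $\kappa\min\{a,1\}^2$ and $\kappa\min\{a,1\}$. They dominate the errors, because $\sigma^2d/\min\{a,1\}^2\le d^{-1}+\sigma^2d\to0$. By Lemma \ref{gaussian} (ii), $q/\gamma\to0$ and
\[
\frac q{\Delta^2}\lesssim\frac{\sigma\sqrt d}{\min\{a,1\}^2}\le\sigma\sqrt d+\frac1{\sigma d^{3/2}}\to0 .
\]
Substitution into the definitions of $n_\pm$ gives all the stated formulas except the second one in (ii).

In case (i), $n_-/n_+$ has order $(\sigma^2d^3)^{-1}$. So the product of the two summands of $L$ tends to $0$, and $L=\max\{n_-/n,\,n/n_+\}+o(1)$. The three limits of the power follow from Corollary \ref{main}.

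It remains to treat fixed $a$ with $se^{-2as}=e^{-2a}$. Put $w_i=2as_i$, so that $c=1+(w_1+w_2)/d$ and $\lambda_i=w_i/(cd)$. For $\lambda=O(1/d)$, the binomial series gives $\varphi_0''(\lambda)=d+\frac32d^2\lambda^2+O(1/d)$. Hence
\[
\ip{\Sigma_k(F_1)}{\Sigma_k(F_2)}=c^{-d-2}\,\frac{w_1w_2}{d}\left\{1+\frac{2w_1^2+3w_1w_2+2w_2^2}{4d}+O(d^{-2})\right\}.
\]
Also,
\[
c^{-d-2}=e^{-w_1-w_2}\left\{1+\frac{(w_1+w_2)^2-4(w_1+w_2)}{2d}+O(d^{-2})\right\}.
\]
Multiplying, we obtain
\[
\ip{\Sigma_k(F_1)}{\Sigma_k(F_2)}=\frac{w_1e^{-w_1}\,w_2e^{-w_2}}{d}
\left\{1+\frac{(w_1^2-2w_1)+(w_2^2-2w_2)+\frac74w_1w_2}{d}+O(d^{-2})\right\}.
\]
By assumption, $we^{-w}$ takes the same value $2ae^{-2a}$ at $w=2a$ and at $w=2as$. When we expand $T^2$ into three inner products, the constant terms and the terms depending on a single $w_i$ cancel. This leaves
\[
T^2=\frac{(2ae^{-2a})^2}{d^2}\cdot\frac74(2a-2as)^2+O(d^{-3})=\frac{28a^4e^{-4a}(1-s)^2}{d^2}+O(d^{-3}).
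\]
Since $\gamma\Delta^2\to b$, the formula for $n_+$ follows. \qed

\subsection{Proof of Theorem \ref{corrected}}

The number $\widehat\gamma$ is the average over $i\ne j$ of
\[
\norm{k(\cdot,Z_i)-k(\cdot,Z_j)}^2=\gamma_i+\gamma_j+\Delta^2\mathbf 1_{\{e_i\ne e_j\}}+z_i+z_j-2x_{ij}+(e_i-e_j)(y_i-y_j).
\]
By Lemma \ref{moments} (i),
\[
\widehat\gamma=\gamma+\frac{n\Delta^2}{2n-1}+O_2(q+\sqrt q\,\Delta),\qquad \norm{\widehat\gamma}_2\lesssim\gamma+\Delta^2+q .
\]
Combining this with (\ref{FG}), we get
\[
n\widehat\gamma\widehat\Delta^2(\ep)=\gamma\widehat\gamma+u^2\Big(n\gamma\Delta^2+\frac{n^2\Delta^4}{2n-1}\Big)
+O_1\big(nq\Delta^2+n\sqrt q\,\Delta^3+(\gamma+\Delta^2+q)r\big).
\]
Put $S'=S+n^2\Delta^4/(2n-1)$. Since $n\sqrt q\,\Delta^3=\sqrt{nq\Delta^2\cdot n\Delta^4}\le\sqrt{2RS'}$, the remainder is $O_1(R+\sqrt{RS'})$. Now add the expansion of Theorem \ref{expansion} and use $\Psi+n\gamma\Delta^2=S$. The result is
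\[
n^2\widetilde T^2(\ep)=B+\gamma\widehat\gamma+u^2S'+O_1\big(R+\sqrt{RS'}\big).
\]
The argument used for Theorem \ref{pvalue} gives $\E[\widetilde p-p_n]\lesssim R/S'+\sqrt{R/S'}$. As $S'\ge S$ and the left side is at most $1$, the stated bound follows. The final assertion holds because $R/S\to0$ in Theorems \ref{location} and \ref{scale}. \qed

\end{document}
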